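# Latent Hierarchies Are Necessary: A Converse Theorem for Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. explain masked autoencoders (MAE) by assuming that pixels come from an invertible latent hierarchy. They deduce that every mask separates an image into a shared variable and two private ones. We ask whether the hierarchy can be deduced from this separation. If every pixel must be either visible or predicted, it cannot. If pixels may also be left out, it can: when every masking task has a smooth shared–private decomposition with Euclidean latent variables, the data are generated by one latent hierarchy with independent noise. No joint latent model is assumed. We characterize smooth hierarchical data exactly and construct a canonical hierarchy from the distribution. Under a regularity condition, one task for each set of at least two pixels suffices, and no set can be omitted. The reason is topological. Information shared only through a combination of pixels must range over a compact space, and a theorem of Borel and Serre excludes such a space. The result fails if the spaces of private variation are only required to be $k$-connected, for any fixed $k$.

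## 1. Introduction

MAE [6] learns a representation by predicting hidden pixels from visible ones. Kong et al. [8] analyze it in two steps. They first posit a directed acyclic graph (DAG) in which each node is an invertible function of its parents and fresh noise. For masked pixels $A$ and visible pixels $B=A^c$, this gives

$$
x_A=g_A(c,s_A),\qquad x_B=g_B(c,s_B),\qquad s_A\perp (c,s_B), \tag{1}
$$

with $g_A,g_B$ invertible. They then study identifiability of the shared variable $c$.

The second step uses the hierarchy only through (1), and (1) looks much weaker than the hierarchy. It treats one mask at a time and does not relate the latent variables of different masks. We therefore ask: *if every masking task has a shared variable, must the data be hierarchical?*

Parity suggests that the answer is no. Take two independent fair bits and their sum modulo two. Any two disjoint groups of these three bits satisfy (1). Yet in an invertible hierarchy, pairwise independent pixels are mutually independent.

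We show that for smooth data with Euclidean private variables, the answer is yes. The tasks must include those that leave some pixels out. Such tasks arise from cropping, from the context and target blocks of [2], and from the suggestion in [8, Section 3.6] to drop boundary pixels from the loss.

**Contributions.**

- We prove that a distribution has a smooth hierarchical model if and only if every masking task splits into shared and private parts (Theorem 1).
- We construct a canonical hierarchy, show how every other hierarchy for the same data determines it, and compute its noise dimensions from the dimensions in (1) (Theorem 2).
- We determine exactly which lists of tasks force a hierarchy (Theorem 3). Examples show that the topological hypothesis cannot be weakened to any finite degree of connectivity.

## 2. Theoretical Understanding

### 2.1. Smooth Hierarchical Generating Processes

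Manifolds are smooth, Hausdorff, second countable, without boundary, and of constant finite dimension. A **variable** $u$ is a random element of a manifold $M_u$ whose law has an almost everywhere positive density in each chart. We put $\dim u=\dim M_u$.

A tuple of variables is itself called a variable if its support is an embedded submanifold of the product and it has such a density there. We write $u\cong v$ if $v$ is almost surely the image of $u$ under a diffeomorphism. The pixels are variables $x_1,\dots,x_n$ with $n\ge2$. We write $x_S=(x_i)_{i\in S}$ and $x=x_{[n]}$.

**Definition 1 (Reduction).** We write $u\succeq v$, and call $v$ a reduction of $u$, if $v=f(u)$ almost surely and:

- **(R1)** $f:M_u\to M_v$ is a surjective submersion with contractible fibers.
- **(R2)** For every compact $L\subset M_v$ and $\delta>0$, there is a compact $K\subset M_u$ such that $\mathbb P(u\notin K\mid v)\le\delta$ almost surely on $\{v\in L\}$.

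The basic example is $u=g(v,s)$, where $g:M_v\times\mathbb R^d\to M_u$ is a diffeomorphism and $s\perp v$. By Prokhorov's theorem, independence can be replaced by weak continuity of the conditional law of $s$ given $v$.

**Definition 2 (Hierarchical model).** A hierarchical model of $x$ is a finite DAG of variables, with one source and with sinks $x_1,\dots,x_n$, such that for every node $y$ other than the source:

1. the tuple of parents $\mathrm{Pa}(y)$ is a variable and $y\succeq\mathrm{Pa}(y)$;
2. $y$ is independent of its non-descendants given $\mathrm{Pa}(y)$.

The noise dimension of $y$ is $d_y=\dim y-\dim\mathrm{Pa}(y)$. At the source, $d_y=\dim y$.

By Lemma 3 in Appendix A, every such model has structural equations

$$
y=g_y(\mathrm{Pa}(y),\varepsilon_y). \tag{2}
$$

Here the $\varepsilon_y$ are mutually independent, and each $g_y$ is Borel and invertible off null sets. Except at the source, $\varepsilon_y\sim N(0,I_{d_y})$. This is the generating process of [8, Assumption 1]. Conversely, consider that process with diffeomorphisms $g_y$ and Euclidean noise of positive density. After adding a constant source, it satisfies Definition 2.

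### 2.2. Masking Tasks

A **task** is a pair $(A,B)$ of disjoint nonempty pixel sets. The pixels in $A$ are predicted from those in $B$. Its **window** is $A\cup B$.

**Definition 3 (Splitting).** Variables $u,v$ split, written $u\sim v$, if there is a variable $c$ with

$$
u\succeq c,\qquad v\succeq c,\qquad u\perp v\mid c.
$$

A task splits if $x_A$ and $x_B$ are variables and $x_A\sim x_B$.

This is a coordinate-free form of (1). All $\sigma$-algebras are taken modulo null sets. The shared variable generates $\sigma(u)\cap\sigma(v)$ and is unique up to $\cong$ by Lemma 1. We denote it by $u\wedge v$.

When only some tasks are known to split, we use the following condition.

**Assumption 1 (Regular crops).** For every nonempty $S\subseteq[n]$, the tuple $x_S$ is a variable and $x\succeq x_S$.

### 2.3. Converse Theory

**Theorem 1 (Existence of the hierarchy).** *The following are equivalent.*

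1. *$x$ has a hierarchical model.*
2. *Every task splits.*
3. *Every task with a single target pixel splits.*
4. *Assumption 1 holds, and every set of at least two pixels is the window of some task that splits.*

In the notation of [8], this gives the following statement.

**Corollary 1 (Euclidean latent variables).** *Suppose that every task has a decomposition (1) in which $(c,s_A,s_B)$ has a positive density on a Euclidean space and $g_A,g_B$ are diffeomorphisms onto the supports of $x_A,x_B$. Then $x$ has a hierarchical model. In particular, it is generated by equations (2).*

The hierarchy can be chosen canonically. For a node $y$, let $D(y)$ be the set of pixels reachable from $y$. For $A\subseteq[n]$, put

$$
\ell(A)=\dim x-\dim x_{A^c},\qquad \dim x_\varnothing=0.
$$

For the task $(A,A^c)$, this is the dimension of $s_A$, which is an input to [8, Theorem 2].

**Theorem 2 (The canonical hierarchy).** *Suppose that the conditions of Theorem 1 hold.*

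1. *For each nonempty $T\subseteq[n]$, there is a variable $z_T$, unique up to $\cong$, that generates $\bigcap_{i\in T}\sigma(x_i)$ and is a reduction of every $x_i$ with $i\in T$. These variables, with edges $z_{T\cup\{j\}}\to z_T$ for $j\notin T$, form a hierarchical model.*
2. *In every hierarchical model of $x$,*
$$
z_T\cong (y)_{D(y)\supseteq T},\qquad
\sum_{y:\,D(y)=T}d_y=\sum_{A\subseteq T}(-1)^{|T\setminus A|}\ell(A). \tag{3}
$$
3. *For every task, $x_A\wedge x_B\cong(x_i\wedge x_j)_{i\in A,\,j\in B}$.*

Say that a list of tasks **forces a hierarchy** if every $x$ that satisfies Assumption 1 and splits on the list has a hierarchical model.

**Theorem 3 (The necessary tasks).** *A list forces a hierarchy if and only if every set of at least two pixels occurs as a window. The shortest such lists have exactly $2^n-n-1$ tasks.*

The proofs are in Appendices C–E.

**Assumption interpretation.** Condition (R1) says that the space of private variation has no holes. Condition (R2) prevents this variation from escaping to infinity while the shared variable stays in a compact set.

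Assumption 1 alone implies no latent structure. It holds for every Gaussian vector. By Scheffé's lemma, it also holds for every positive continuous density on a Euclidean space with continuous marginal densities. Conditions 1–3 of Theorem 1 and Corollary 1 do not assume it.

**Why does splitting force a hierarchy?** Consider three variables $u,v,w$, and put $a=u\wedge v$, $b=u\wedge w$ and $c=u\wedge(v,w)$. The main step is to show that $c$ contains nothing beyond $(a,b)$. This is what fails for parity.

Condition on $u$, with $(a,b)$ in a compact set. The law of $v$ then depends only on $a$, and the law of $w$ only on $b$. By a union bound, $(v,w)$ lies in a fixed compact set with probability at least $1/3$. The same is therefore true of $c$. But $c$ is determined by $u$, so it lies in that compact set with probability one.

Thus the map $c\mapsto(a,b)$ has compact fibers. We show that these fibers form a bundle whose total space is contractible. The Borel–Serre theorem [3] then makes each fiber a point.

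**Takeaway:** *When all tasks split, the shared variable of any mask is assembled from variables shared by pairs of pixels.*

**Which masks matter?** By Theorem 3, only the windows matter, and each window may be divided into target and visible pixels in any way. The squared loss of MAE is a sum of single-target losses, so condition 3 of Theorem 1 lists the subproblems that MAE poses across all masking ratios. A scheme that always shows at least two pixels misses the two-pixel windows and cannot force a hierarchy.

**Takeaway:** *Evidence for a hierarchy must come from every subset of the pixels. Varying the masking ratio while using the whole image is insufficient.*

## 3. Examples

We give three examples that mark the limits of the theory. In any model (2), even one with only Borel invertible maps, each $\sigma(x_A)$ is generated by a subset of the independent noises. This has two consequences:

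- **(N1)** $x_A\perp x_B\mid\sigma(x_A)\cap\sigma(x_B)$.
- **(N2)** $\sigma(x_3)\cap\sigma(x_1,x_2)$ is generated by $\sigma(x_3)\cap\sigma(x_1)$ and $\sigma(x_3)\cap\sigma(x_2)$.

### 3.1. Whole-image Masks

**Setup.** Let $x$ be standard Gaussian on the plane $x_1+x_2+x_3=0$.

For the task $(\{1,2\},\{3\})$ and its reverse, (1) holds with $c=x_3$ and the independent private variable $x_1-x_2$. By symmetry it holds for every whole-image mask.

However, $x_1,x_2$ have a positive joint density, so $\sigma(x_1)\cap\sigma(x_2)$ is trivial. They are correlated, which violates (N1). *Decomposition (1) for all whole-image masks does not imply a hierarchy.*

### 3.2. Private Variation on Spheres

**Setup.** Let $p,q,t$ be independent and uniform on $S^N\subset\mathbb R^{N+1}$, with $N\ge1$. Put

$$
x_1=pq^\top,\qquad x_2=qt^\top,\qquad x_3=tp^\top .
$$

The pixels $x_1,x_2$ are independent given their common function $qq^\top$. The task $(\{3\},\{1,2\})$ has shared variable $x_3=(x_1x_2)^\top$. By symmetry, this covers all tasks. Each map to a shared variable is the identity or a smooth bundle with fiber $S^N$, and (R2) holds by compactness.

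If (N2) held, $x_3$ would be a function of $(pp^\top,tt^\top)$. The symmetry $p\mapsto-p$ shows that it is not. Since $S^N$ is $(N-1)$-connected, *contractibility in (R1) cannot be replaced by $k$-connectedness for any fixed $k$.*

The construction in Lemma 3 also gives (1) for every task here, with Gaussian latent variables and Borel invertible maps. So Corollary 1 is false for merely measurable maps.

### 3.3. A Non-Euclidean Root

**Setup.** Let $W$ be Whitehead's contractible three-manifold, which is not homeomorphic to $\mathbb R^3$ [19]. The product $W\times\mathbb R^2$ is diffeomorphic to $\mathbb R^5$ [16]. Take a variable $w$ on $W$ and standard Gaussians $t_{12},t_{13},t_{23}\in\mathbb R^2$, all independent. Put

$$
x_1=(w,t_{12},t_{13}),\qquad x_2=(w,t_{12},t_{23}),\qquad x_3=(w,t_{13},t_{23}).
$$

Every task shares $w$ and at least one $t_{ij}$, and its private variables are among the other $t_{ij}$. The hypothesis of Corollary 1 therefore holds, and $z_{\{1,2,3\}}\cong w$.

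In a model with Euclidean noise and diffeomorphisms $g_y$, the first formula in (3) would make $W$ Euclidean. *Even when every task has Euclidean latent variables, the maps in (2) cannot always be diffeomorphisms with Euclidean noise.* This is why Definition 1 uses contractible fibers.

## 4. Related Work

### 4.1. Theory of Masked Prediction

The closest work is [8]. The implication from condition 1 to condition 2 of our Theorem 1 is a smooth version of its Theorem 1. The other direction is, to our knowledge, new. Liu et al. [10] ask when masked predictors determine the parameters of a given model. Cai and Shi [4] ask when small masked-prediction risk controls the joint distribution. Neither derives the existence of latent structure.

### 4.2. Identifiability of Nonlinear Latent Variable Models

Shared variables are identifiable from two views [11, 17]. Yao et al. [20] identify the content shared by any subset of views, and our $z_T$ plays the role of their content block. Nonlinear latent hierarchies and latent graphs are recovered under structural conditions in [7, 9], whose models allow mechanisms that are not individually invertible. All these works start from a joint latent model. We construct one from separate two-view decompositions that are not assumed to be compatible.

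### 4.3. Commuting Conditional Expectations

The variable $u\wedge v$ is the common part of Gács and Körner [5], and splitting makes the conditional expectations given $u$ and $v$ commute. Commuting projections yield orthogonal decompositions of $L^2$ [15]. These are additive decompositions and need not come from independent variables, as Section 3.2 shows.

The nearest finite analogue is the theory of orthogonal block structures; see [1, Section 2.5]. There, commuting uniform partitions have a product representation when their lattice is distributive. Distributivity must be assumed, because Latin squares violate it. In our setting it is a conclusion (Lemma 4). The compactness step is related to the classical argument that a locally compact group of finite Haar measure is compact.

## 5. Conclusion

For smooth data with contractible private variation, the invertible hierarchy used to explain MAE is equivalent to the existence of a shared variable for every masking task. The distribution determines a canonical hierarchy. For regular crops, one task per window is necessary and sufficient to force it. These results concern exact decompositions of the population distribution. They do not address approximate splitting or whether least-squares training finds the shared variables.

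## A. Preliminaries

We use three known facts.

**Fact 1** ([12]; see also [18]). A surjective submersion with contractible fibers is a Serre fibration, and hence a homotopy equivalence.

**Fact 2** (Godement; see [14]). Let $\rho$ be an equivalence relation on a manifold $X$. Suppose that $\rho$ is a closed embedded submanifold of $X\times X$ of codimension $k$, and that its first projection is a submersion. Then $X/\rho$ is a $k$-dimensional manifold and the quotient map is a submersion.

**Fact 3** (Borel–Serre [3]). A proper surjective submersion $\psi:F\to O$ from a contractible manifold is a diffeomorphism.

We recall the argument for this form of Fact 3. Lift $\psi$ to the universal cover $\widetilde O$. The lift is a proper submersion, so by Ehresmann's theorem it is a bundle. Its fiber $Q$ is compact, and connected by the homotopy sequence.

Let $q=\dim Q$, and let $p$ be the largest degree with $H_p(\widetilde O;\mathbb F_2)\ne0$. The corner term $E^2_{p,q}$ of the Serre spectral sequence is nonzero and survives. Thus $H_{p+q}(F;\mathbb F_2)\neq0$, so $q=0$ and $F\cong\widetilde O$. By properness, $\pi_1(O)$ is finite. A finite-dimensional aspherical manifold has torsion-free fundamental group, so $\pi_1(O)$ is trivial. This proves Fact 3.

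Write $E_u$ for conditional expectation given $u$, acting on $L^2$. The operators $E_u,E_v$ commute exactly when $u\perp v\mid\sigma(u)\cap\sigma(v)$. Their product is then conditional expectation given this intersection.

Continuous functions of a variable that agree almost surely agree everywhere. Hence reduction maps are unique, and all diagrams of them commute. A tuple changes only by $\cong$ when we regroup it, or add or delete an entry that is a smooth function of another entry.

**Lemma 1 (Calculus of reductions).**

1. *If $u\succeq v\succeq w$, then $u\succeq w$.*
2. *If $u\succeq v$, $u\succeq w$ and $\sigma(w)\subseteq\sigma(v)$, then $v\succeq w$. If moreover $\sigma(w)=\sigma(v)$, then $v\cong w$. The last conclusion needs only (R1).*

*Proof.* (1) A fiber of $M_u\to M_w$ maps onto a fiber of $M_v\to M_w$ by a submersion with contractible fibers. Fact 1 gives (R1). For (R2), choose $K'\subset M_v$ for $(L,\delta/2)$, and then $K\subset M_u$ for $(K',\delta/2)$. On $\{w\in L\}$,
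$$
\mathbb P(u\notin K\mid w)\le\delta/2+\mathbb P(v\notin K'\mid w)\le\delta .
$$

(2) Write $v=f(u)$ and $w=g(u)$. In a product chart where $f(p,s)=p$, measurability gives $g(p,s)=g(p,s')$ for almost all $(p,s,s')$, and continuity gives it for all. The fibers of $f$ are connected, so $g=h\circ f$ for some map $h$. Local sections of $f$ show that $h$ is smooth. It is a surjective submersion because $g$ is.

Fact 1, applied to $f:g^{-1}(q)\to h^{-1}(q)$, gives (R1) for $h$. For (R2), replace $K$ by $f(K)$. If the two $\sigma$-algebras are equal, exchanging $f$ and $g$ gives a smooth inverse of $h$. ∎

**Lemma 2 (Fiber products).** *Let $u,v$ be variables, and let $f:M_u\to M$ and $g:M_v\to M$ be surjective submersions. Suppose that $c=f(u)=g(v)$ almost surely and $u\perp v\mid c$. Then $c$ and $(u,v)$ are variables,*
$$
M_{(u,v)}=M_u\times_M M_v=\{(p,q):f(p)=g(q)\},
$$
*and $(u,v)\succeq v$ if and only if $u\succeq c$.*

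*Proof.* Fubini's theorem in submersion charts shows that $c$ is a variable. It also shows that, for open $G\subset M_v$,
$$
\mathbb P(v\in G\mid c)>0\quad\text{almost surely on }\{c\in g(G)\}. \tag{4}
$$
The fiber product is a closed submanifold. In its charts $(m,s,t)$, the pair $(u,v)$ has density $p_u(m,s)p_v(m,t)/p_c(m)$, which is positive almost everywhere.

The projection to $M_v$ is a surjective submersion with the same fibers as $f$. So the two versions of (R1) are equivalent. For (R2), we use $\mathbb P(u\notin K\mid v)=\mathbb P(u\notin K\mid c)$.

Suppose that $u\succeq c$, and let $L\subset M_v$ be compact. Choose $K\subset M_u$ for $(g(L),\delta)$. Then $(K\times L)\cap M_{(u,v)}$ works for $(L,\delta)$.

Conversely, suppose that $(u,v)\succeq v$, and let $L\subset M$ be compact. Since $g$ is open and onto, there is a relatively compact open $G$ with $g(G)\supseteq L$. Take a compact set for $(\overline G,\delta)$ and project it to $K\subset M_u$. The event
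$$
\{c\in L,\ \mathbb P(u\notin K\mid c)>\delta\}
$$
belongs to $\sigma(c)$ and meets $\{v\in G\}$ in a null set. By (4), it is null. ∎

**Lemma 3 (Independent noise).** *Every hierarchical model has equations (2) with the properties stated in Section 2.1.*

*Proof.* At the source, put $\varepsilon_y=y$. At another node, write $p=\mathrm{Pa}(y)$. If $d_y=0$, the fibers are points, so $y\cong p$.

Otherwise the conditional law of $y$ given $p$ has a density on a fiber of positive dimension, so it has no atoms. We use the conditional quantile transform [13]. Identify $M_y$ with $\mathbb R$ by a Borel isomorphism, and let $F_p$ be the conditional distribution function. Then $\eta=F_p(y)$ is uniform and independent of $p$, and $y=F_p^{-1}(\eta)$ almost surely. Send $\eta$ to $\varepsilon_y\sim N(0,I_{d_y})$ by an isomorphism of probability spaces. Both $p$ and $\varepsilon_y$ are functions of $y$, which gives invertibility.

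By Definition 2, $\varepsilon_y$ is independent of the non-descendants of $y$. A topological ordering now gives mutual independence. ∎

## B. The Three-variable Lemma

**Lemma 4.** *Suppose that $u,v,w$ split pairwise, that $u\sim(v,w)$, and that $(u,v)$ and $(u,w)$ are reductions of $(u,v,w)$. Then:*

1. *$u\wedge(v,w)\cong(u\wedge v,\ u\wedge w)$;*
2. *$(u\wedge v)\sim(u\wedge w)$;*
3. *$(u,v)\sim w$.*

*Proof.* Put
$$
a=u\wedge v,\qquad b=u\wedge w,\qquad e=v\wedge w,\qquad c=u\wedge(v,w),\qquad X=M_{(u,v,w)}.
$$
By Lemmas 1 and 2, each of $u,v,w,a,b,e,c$ is a reduction of $(u,v,w)$, as are $(u,v)$, $(u,w)$ and $(v,w)$. We use the same symbols for the corresponding submersions on $X$. Lemma 1 also gives $c\succeq a$ and $c\succeq b$. Let
$$
\varphi:M_c\to M_a\times M_b
$$
be the resulting map, and let $R$ be its image.

**Step 1: $\varphi$ is proper.** Let $G_a\subset M_a$ and $G_b\subset M_b$ be relatively compact open sets. By (R2), there are compact sets $K_v,K_w$ such that, almost surely on $H=\{a\in G_a,\ b\in G_b\}$,
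$$
\mathbb P(v\notin K_v\mid u)=\mathbb P(v\notin K_v\mid a)\le\tfrac13,\qquad
\mathbb P(w\notin K_w\mid u)=\mathbb P(w\notin K_w\mid b)\le\tfrac13 .
$$
Let $K\subset M_c$ be the image of the compact set $(K_v\times K_w)\cap M_{(v,w)}$. Since $c$ is also a function of $u$,
$$
\mathbf 1\{c\in K\}=\mathbb P(c\in K\mid u)\ge\tfrac13\quad\text{almost surely on }H.
$$
Thus the open set $\varphi^{-1}(G_a\times G_b)\setminus K$ has probability zero, so it is empty. Hence $\varphi$ is proper and $R$ is closed.

**Step 2: an equivalence relation and a rank.** For a map $y$ on $X$, write $\xi\equiv_y\xi'$ if $y(\xi)=y(\xi')$. By Lemma 2, $X$ maps onto $M_u\times_{M_a}M_v$. Therefore $\equiv_u$ and $\equiv_v$ commute under composition of relations, and their composite is $\equiv_a$. The same holds for the other two pairs. It follows that
$$
\rho={\equiv_u}\circ{\equiv_v}\circ{\equiv_w}={\equiv_a}\circ{\equiv_b}={\equiv_b}\circ{\equiv_e}
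$$
is an equivalence relation, and
$$
(\xi,\xi')\in\rho\iff(a(\xi),b(\xi'))\in R. \tag{5}
$$

At $\xi\in X$, let $\Lambda_y\subset T_\xi^*X$ be the span of the differentials of local coordinates of $y$. Since $X\to M_u\times_{M_a}M_v$ is a submersion,
$$
\dim(\Lambda_u+\Lambda_v)=\dim u+\dim v-\dim a .
$$
As $\Lambda_a\subseteq\Lambda_u\cap\Lambda_v$, equality holds. Likewise $\Lambda_b=\Lambda_u\cap\Lambda_w$ and $\Lambda_e=\Lambda_v\cap\Lambda_w$. Hence
$$
\Lambda_a\cap\Lambda_b=\Lambda_a\cap\Lambda_e=\Lambda_b\cap\Lambda_e .
$$
Let $k(\xi)$ be the dimension of this space. Then
$$
\operatorname{rank}_\xi(a,b)=\dim a+\dim b-k(\xi), \tag{6}
$$
and similarly for $(a,e)$ and $(b,e)$.

The map $(a,b)$ factors through the submersion $u$, so $k(\xi)$ depends only on $u(\xi)$. The other two maps show that it also depends only on $v(\xi)$, and only on $w(\xi)$. Thus $k$ is constant on each $\rho$-class.

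**Step 3: $\varphi$ is an embedding.** Fix $\xi_0\in X$, let $Z$ be its $\rho$-class, and put $k_0=k(\xi_0)$. Let $F\subset M_c$ be the fiber over $a(\xi_0)$. It is contractible because $c\succeq a$.

Let $\psi:F\to M_b$ be the second component of $\varphi$, and put $O=\psi(F)$. By Step 1, $\psi$ is proper and $O$ is closed. Every point of $F$ is the image of a point of $Z$. Since $M_c\to M_a$ is a submersion, (6) shows that $\psi$ has constant rank $\dim b-k_0$. By (5), $Z=b^{-1}(O)$.

We claim that $O$ is an embedded submanifold of codimension $k_0$. By the constant rank theorem, $O$ is a countable union of such submanifolds. Each is a countable union of compact sets. Baire's theorem gives one such submanifold $N$ and an open $G\subset M_b$ with
$$
\varnothing\ne O\cap G\subseteq N\subseteq O.
$$
So the claim holds near at least one point of $O$.

Call $\xi\in Z$ *regular* if $Z$ is an embedded submanifold of codimension $k_0$ near $\xi$. Under a submersion, the preimage of a set is a submanifold near a point exactly when the set is a submanifold of the same codimension near the image point. This can be checked in a product chart.

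Now $Z$ is a union of fibers of $b$, and also a union of fibers of $a$. Regularity is therefore invariant under both $\equiv_a$ and $\equiv_b$. One point of $Z$ is regular, so all are. This proves the claim.

Fact 3 applies to $\psi:F\to O$ and shows that it is a diffeomorphism. Since $\xi_0$ was arbitrary, $\varphi$ is injective. Comparing dimensions gives
$$
\dim c-\dim a=\dim b-k_0 .
$$
Thus $k$ is constant on $X$, and by (6), $\varphi$ is an immersion. A proper injective immersion is a closed embedding. This proves part 1.

**Step 4: the common ancestor.** The set $R$ is now a closed submanifold of codimension $k$, and it submerses onto $M_a$. By (5), $\rho=(a\times b)^{-1}(R)$ is a closed submanifold of $X\times X$ of codimension $k$.

Its first projection is a submersion. Indeed, given a tangent vector at $\xi$, lift its image under $da$ to $R$. Then lift the second component through $db$ at $\xi'$.

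Fact 2 gives a surjective submersion $r:X\to M_r=X/\rho$, with $\dim M_r=k$. It factors through each of $a,b,e$ by a surjective submersion, and $R=M_a\times_{M_r}M_b$.

The operators $E_u,E_v,E_w$ commute pairwise. Hence $E_a=E_uE_v$ and $E_b=E_uE_w$ commute, so $a\perp b\mid\sigma(a)\cap\sigma(b)$.

This intersection is $\sigma(r)$. To see this, suppose that $f(a)=g(b)$ almost surely. By part 1, $(a,b)$ has a positive density on $M_a\times_{M_r}M_b$. Fubini's theorem shows that $f$ is almost everywhere constant on almost every fiber over $M_r$.

Thus $a\perp b\mid r$. Since $a$ and $b$ are reductions of $c\cong(a,b)$, Lemma 2 gives $a\succeq r$ and $b\succeq r$. This proves part 2.

**Step 5: moving $v$ across the mask.** Put $Y=M_b\times_{M_r}M_e$. The map $(b,e):X\to Y$ is onto because $\rho={\equiv_b}\circ{\equiv_e}$. Its rank is $\dim b+\dim e-k=\dim Y$. It factors through $(u,v)$ and through $w$, so both factor maps are surjective submersions onto $Y$.

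By part 1, $u\perp(v,w)\mid(a,b)$. Since $a$ and $e$ are functions of $v$, this gives $u\perp w\mid(v,b,e)$. Since $v\perp w\mid e$ and $b$ is a function of $w$, we also have $v\perp w\mid(b,e)$. The contraction rule for conditional independence gives
$$
(u,v)\perp w\mid(b,e).
$$
Both $(u,v)$ and $w$ are reductions of $(u,v,w)$. Lemma 2, applied over $Y$, yields $w\succeq(b,e)$ and $(u,v)\succeq(b,e)$. This proves part 3. ∎

## C. Proof for Theorem 1

**Condition 1 implies condition 2.** Call a nonempty set of nodes *ancestral* if it contains the parents of its members. Every ancestral set contains the source. We show by induction on $|U|$ that, for ancestral $U'\subseteq U$, the tuple $y_U$ is a variable and $y_U\succeq y_{U'}$.

This is clear when $U$ consists of the source. Otherwise it suffices to treat $U'\subsetneq U$. Let $y$ be the last node of $U\setminus U'$ in a topological order. Then $U_0=U\setminus\{y\}$ is ancestral and contains no descendant of $y$.

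Each node is a smooth function of each of its children. So $\mathrm{Pa}(y)$ is equivalent to the tuple of strict ancestors of $y$, and induction gives $y_{U_0}\succeq\mathrm{Pa}(y)$. By Definition 2, $y\sim y_{U_0}$. Lemma 2 shows that $y_U$ is a variable, and $y_U\succeq y_{U_0}\succeq y_{U'}$.

Let $U(A)$ consist of the pixels in $A$ and their ancestors. Then $x_A\cong y_{U(A)}$, and $y_{U(A)\cap U(B)}$ is a reduction of both $x_A$ and $x_B$. By Lemma 3, $\sigma(y_U)=\sigma(\varepsilon_y:y\in U)$ for ancestral $U$. Independence of the noises gives the required conditional independence.

**Condition 2 implies condition 3.** This is immediate.

**Condition 3 implies condition 4.** Lemma 2 gives $x_{S\cup\{i\}}\succeq x_S$ for every nonempty $S$ and $i\notin S$. Composing these reductions gives Assumption 1. Every set of at least two pixels is the window of a single-target task.

**Condition 4 implies condition 2.** We use induction on the size of the window $S$. For $|S|=2$, use the symmetry of splitting.

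Let $|S|\ge3$, and suppose that the partition $S=A\sqcup B$ splits. Write $B=B'\sqcup B''$ with both parts nonempty. The variables $x_A,x_{B'},x_{B''}$ split pairwise by induction. Assumption 1 and Lemma 1 supply the reductions required by Lemma 4. Part 3 of that lemma gives $x_{A\cup B'}\sim x_{B''}$.

We may therefore shrink either side of a splitting partition to any nonempty subset, moving the remaining pixels across. First shrink one side to a singleton $\{j\}$. Then shrink the other side to any nonempty subset of $S\setminus\{j\}$. This reaches every partition, since every partition has a side that avoids $j$.

**Condition 2 implies condition 1.** Call a family of variables *splitting* if every task on that family splits. We use the following observation.

*If $(u_j)_{j\in J}$ is splitting, $|J|\ge2$ and $i\in J$, then $(u_i\wedge u_j)_{j\ne i}$ is splitting, and*
$$
(u_i\wedge u_j)_{j\in B}\cong u_i\wedge u_B\qquad(\varnothing\ne B\subseteq J\setminus\{i\}). \tag{7}
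$$

For disjoint nonempty $B,B'\subseteq J\setminus\{i\}$, Lemma 2 shows that $(u_i,u_B,u_{B'})$ satisfies the hypotheses of Lemma 4. Part 1 of that lemma gives (7) by induction on $|B|$. Part 2 then gives the splitting property.

Start with $z_{\{i\}}=x_i$ and apply the observation repeatedly. For every $T\subsetneq[n]$, this produces a splitting family $(z_{T\cup\{j\}})_{j\notin T}$. By construction, each $z_T$ is a reduction of every $x_i$ with $i\in T$, and it generates $\bigcap_{i\in T}\sigma(x_i)$. By Lemma 1, these properties determine $z_T$ up to $\cong$, whatever the order of construction.

For $\varnothing\ne T\ne[n]$, put $\mathrm{Pa}(z_T)=(z_{T\cup\{j\}})_{j\notin T}$. For $i\in T$ and nonempty $B\subseteq T^c$, equation (7) reads
$$
(z_{T\cup\{j\}})_{j\in B}\cong z_T\wedge(z_{(T\setminus\{i\})\cup\{j\}})_{j\in B}.
$$
Taking $B=T^c$ gives $z_T\succeq\mathrm{Pa}(z_T)$. Keeping this $B$ fixed and removing the elements of $T$ one at a time gives
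$$
\sigma(\mathrm{Pa}(z_T))=\sigma(z_T)\cap\sigma(x_{T^c}).
$$

The operators $E_{x_i}$ for $i\in T$ and $E_{x_{T^c}}$ commute pairwise. Hence $E_{z_T}=\prod_{i\in T}E_{x_i}$ commutes with $E_{x_{T^c}}$, and
$$
z_T\perp x_{T^c}\mid\mathrm{Pa}(z_T).
$$
A non-descendant $z_{T'}$ of $z_T$ has $T'\not\subseteq T$, so it is a function of $x_{T^c}$. The variables $z_T$ therefore form a hierarchical model with source $z_{[n]}$. ∎

**Proof of Corollary 1.** Fix a task $(A,B)$. Decomposition (1) gives $x_A\succeq c$ and $x_A\perp x_B\mid c$, and the map from $x_B$ to $c$ satisfies (R1). The reversed task gives a variable $c'$ with $x_B\succeq c'$. Both $c$ and $c'$ generate $\sigma(x_A)\cap\sigma(x_B)$, so $c\cong c'$ by Lemma 1. Hence every task splits. Apply Theorem 1 and Lemma 3. ∎

## D. Proof for Theorem 2

Part 1 was proved in Appendix C.

Now take any hierarchical model. The set $\{y:D(y)\supseteq T\}=\bigcap_{i\in T}U(\{i\})$ is ancestral. By Appendix C, its tuple is a reduction of every $x_i$ with $i\in T$. By independence of the noises, it generates $\bigcap_{i\in T}\sigma(x_i)$. It is therefore equivalent to $z_T$.

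In the first induction of Appendix C, adding $y$ raises the dimension by $d_y$, by Lemma 2. Thus $\dim y_U=\sum_{y\in U}d_y$ for ancestral $U$, and
$$
\ell(A)=\sum_{y:\,D(y)\subseteq A}d_y .
$$
Möbius inversion completes part 2.

Part 3 follows from $x_A\wedge x_B\cong y_{U(A)\cap U(B)}$ and
$$
U(A)\cap U(B)=\bigcup_{i\in A,\,j\in B}\big(U(\{i\})\cap U(\{j\})\big). \qquad ∎
$$

## E. Proof for Theorem 3

Sufficiency is part of Theorem 1. For necessity, suppose that a set $S$ with $|S|\ge2$ is not a window in the list. Let $\gamma$ be the standard Gaussian density on $\mathbb R^S$, and let $y$ have density
$$
\gamma(y)\Big(1+\tfrac12\prod_{i\in S}\sin y_i\Big).
$$
Put $x_i=y_i$ for $i\in S$, and $x_j=y$ for $j\notin S$.

Every proper marginal of $y$ is standard Gaussian. The joint density is positive and continuous, so $y\succeq y_B$ for all nonempty $B\subseteq S$. Each crop of $x$ is equivalent to $y$ or to some $y_B$. Hence Assumption 1 holds.

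Every task whose window differs from $S$ splits. If the window is a proper subset of $S$, the two sides are independent Gaussians. Otherwise one side contains a pixel outside $S$ and is equivalent to $y$. The other side is then a reduction of it and serves as the shared variable.

Finally, partition $S=A\sqcup B$ into nonempty sets. Since $y$ has a positive density, $\sigma(y_A)\cap\sigma(y_B)$ is trivial. Property (N1) would make $y_A$ and $y_B$ independent, and so $y$ would be standard Gaussian. This contradicts its density. Thus $x$ has no hierarchical model, and indeed no model (2) with Borel invertible maps. ∎
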